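# Associative memory with multi-stage dynamics: the absolute capacity for patterns and for cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A net of $n$ neurons stores random binary patterns, arranged in cycles of period $p$, in a correlation matrix. The case $p=1$ is the auto-associative memory. We determine how many patterns it can hold and still recall a given one without error, when the matrix is used in $k$ successive stages with arbitrary processing between them. At most $n^{o(1)}$ products with the matrix are taken, each with a vanishing Gaussian noise of size $n^{-o(1)}$. The cue consists of slightly and randomly corrupted copies of the wanted pattern and its predecessor. For fixed $p$ and $k$ the capacity is $n(2p^{j-1}\log n)^{-1/j}$, where $j=\lceil k/p\rceil$. For fixed $p$ and $k\gg\log\log n$ it is $r_pn$, with an explicit constant $r_p\sim4/p$. For $\log n\ll p\ll n/\log n$ it is $n/(2\log n)$ for every $k$, so no such dynamics improves on the simple threshold neuron. Access to the transposed matrix removes this obstruction.

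## 1 Introduction

A correlation matrix can store patterns either as equilibria or as sequences [1]. With threshold neurons, the number of random patterns compatible with error-free recall, the absolute capacity, is $n/(2\log n)$ [16]. Tolerating a few errors makes the capacity linear in $n$; for long sequences, statistical physics gives $0.269n$ [11]. Error-free recall at linear load is possible if the matrix is replaced by one of the pseudo-inverse type [19]. Morita (1993) [17] found that much can be gained by keeping the matrix and changing only the dynamics. Capacities of $0.36n$ to $0.4n$ have been estimated for particular non-monotonic nets [13], [21].

Yanai & Amari (1996) [20] studied a neuron which uses the matrix twice in each update, and derived the absolute capacity $n/\sqrt{2\log n}$ by a Gaussian approximation. They asked whether their modification function is optimal, what further steps can achieve, and whether the mechanism applies to sequence memory. All three are parts of one question: how much can the best dynamics read out of a correlation matrix in $k$ stages?

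The present paper answers it for cycles of period $p$, in the three regimes of the abstract and under the noise and cue assumptions of Section 2. The capacity improves in order only once every $p$ stages. With many stages it saturates at a sharp linear threshold, which tends to zero as the period grows. The upper bounds apply to every way of processing the fields, including discontinuous and non-local ones.

The closest rigorous results are the optimality theorems for first-order methods [8], [10]. They concern the mean error after a fixed number of iterations in other models. That polynomial iterations stall when the spectrum surrounds the origin, whereas the transposed matrix can help, is a familiar idea in numerical analysis [18]. Our proof uses Gaussian conditioning, as in [4], [6], and a replacement argument related to [9], [12]. Its main new step reduces an arbitrary dynamics to one inequality for a nilpotent matrix.

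## 2 Definition of the Model

### 2.1 Correlation Memory for Cycles

Let $X$ be an $n\times m$ matrix of independent uniform signs. Its columns are the patterns, $x_i$ is its $i$th row, and $r=m/n$ is the loading rate. The patterns are divided into $m/p$ cycles of period $p$. Let $S$ be the permutation matrix sending each unit vector $e_\mu$ to its successor in its cycle. Then $S^p=I$, and $\operatorname{tr}S^s=0$ for $0<s<p$. The connection matrix is

$$
W=\frac1n XSX^T. \tag{1}
$$

For $p=1$ this is the usual auto-associative matrix plus the known term $rI$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi$ for the upper tail of the standard normal law. Logarithms are natural, and "w.h.p." means with probability tending to 1. We freely use the standard tail bounds for linear and quadratic forms. We also use $\|X\|=O(\sqrt n)$ and $\|X^TX/n-I\|=O(\sqrt r)$, which hold w.h.p. when $r\le2$ and $m\to\infty$.

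### 2.2 Multi-Stage Recall Dynamics

Let $\xi_0,\dots,\xi_{p-1}$ be one cycle, with indices taken modulo $p$. The pattern to be recalled is $\xi_1$. The cue consists of copies $y_0,y_1$ of $\xi_0,\xi_1$, in which each component is reversed independently with probability $d\in(0,1/2)$. For $p=1$ there is only one copy.

A *$k$-stage rule* chooses, in each stage, $w$ probes $v\in[-1,1]^n$. For each probe it receives the internal field

$$
u=Wv+\sigma g,
$$

where $g$ is a fresh standard Gaussian vector. The probes and the final output are arbitrary measurable functions of the cue, the fields of earlier stages, and private randomness. The neuron $\mathrm{sgn}\,W\{y+f(Wy)\}$ of [20] is, apart from noise and scaling, a rule with $k=2$ and $w=1$.

We assume throughout that

$$
K:=kw\le n^{o(1)},\qquad \sigma\ge n^{-o(1)},\qquad \sigma(\log n)^A\to0\ \text{ for every } A. \tag{2}
$$

An example is $\sigma=e^{-\sqrt{\log n}}$. Some limit on precision is necessary: since $nW$ has bounded integer entries, one noiseless real probe could reveal the whole matrix. The last condition is used only in the constructions. It allows probes of size $(\log n)^{O(1)}$, after rescaling.

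### 2.3 The Memory Capacity

We call $m_c$ the capacity if the following hold for every fixed $\varepsilon>0$.

- If $m\le(1-\varepsilon)m_c$, then for some constant $d>0$ some $k$-stage rule outputs $\xi_1$ w.h.p.
- If $m\ge(1+\varepsilon)m_c$, then for every constant $d>0$ every $k$-stage rule fails to output $\xi_1$ w.h.p.

A rule can simulate a larger $m$ by drawing extra cycles privately. It therefore suffices to treat $m=(1\pm\varepsilon)m_c$, rounded to a multiple of $p$, for small $\varepsilon$.

## 3 Theory of Multi-Stage Dynamics: Main Results

The following number bounds the signal-to-noise ratio of every rule. Consider real square matrices $N$ of any size with $N^k=0$, and put $R=(I-N^p)^{-1}$. Let $\gamma_{p,k}(r)$ be the least $\gamma$ such that, for every such $N$ and every vector $a$, the inequality

$$
\langle a,c\rangle^2+r\sum_{s=1}^{p}|N^sRc|^2\le|c|^2\quad\text{for all }c \tag{3}
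$$

implies

$$
\langle a,c\rangle^2\le\gamma\, r\sum_{s=0}^{p-1}|N^sRc|^2\quad\text{for all }c. \tag{4}
$$

**Fundamental Lemma** *Assume Eq. (2), $(\log n)^{-2}\le r\le2$ and $p=o(m)$. Fix $d\in(0,1/2)$ and $\delta\in(0,1)$, and suppose that*

$$
\gamma:=\gamma_{p,k}\big((1-\delta)r\big)\le(2-\delta)\log n .
$$

*Then w.h.p. the output of any given $k$-stage rule differs from $\xi_1$ in at least $d\,n\,\phi(\sqrt\gamma+1)\ge n^{\delta/2-o(1)}$ components.*

Define

$$
\psi_p(\rho)=\frac{(1+\rho^p)^2}{1+\rho^2+\cdots+\rho^{2p-2}},\qquad r_p=\min_{\rho\ge0}\psi_p(\rho).
$$

**Main Theorem** *In the model of Section 2, under Eq. (2), the capacity is as follows.*

*(a) If $p$ and $k$ are fixed and $j=\lceil k/p\rceil$, then*

$$
m_c=\frac{n}{(2p^{\,j-1}\log n)^{1/j}} .
$$

*(b) If $p$ is fixed and $k/\log\log n\to\infty$, then $m_c=r_pn$. For fixed $r>r_p$, every rule leaves a positive fraction of errors w.h.p. For fixed $0<r<r_p$ and small $d$, $O(\log\log n)$ stages suffice, and at least $(1-o(1))\,p\log\log n/\log(1/r)$ are necessary.*

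*(c) If $p/\log n\to\infty$ and $p=o(n/\log n)$, then $m_c=n/(2\log n)$ for every $k\ge1$.*

*These capacities are attained with one probe per stage. There is an absolute constant $p_0$ such that the rules attaining them use only $y_0$, except in case (b) with $2\le p<p_0$, where they use $y_1$.*

The first values are $r_1=r_2=1$, $r_3\approx0.955$ and $r_4=2\sqrt2-2$. In general $r_p\le\min(1,4/p)$. Moreover $pr_p\to4$, as one sees from $\psi_p(e^{-s})=(1-e^{-2s})\coth(ps/2)$ and $\coth u\ge\max(1,1/u)$.

**Corollary** *Under the same assumptions, the auto-associative memory with a fixed number $k$ of stages has capacity $n/(2\log n)^{1/k}$. In particular, no two-stage rule improves on the value found in [20]. For fixed $p\ge2$, two stages have the same capacity as one.*

The loss for long periods comes from the direction of the connections.

**Proposition** *Suppose that the rule may also probe $W^T$. For every period and every fixed $r<1$, there is $d>0$ such that $\xi_1$ is recalled from $y_1$ w.h.p. in $O(\log\log n)$ stages. If $r$ is below an absolute constant, $y_0$ alone suffices.*

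## 4 Proof of the Fundamental Lemma

### 4.1 Reduction to Gaussian Crosstalk

Fix the private randomness of the rule. Write $X=(\Xi,G)$, where $\Xi$ is the cycle of $\xi_1$ and $G$ has $m'=m-p$ columns. The restriction of $S$ to these columns is again denoted by $S$. In the *Gaussian model*, the entries of $G$ are replaced by independent standard normal variables.

**Lemma 1** *Assume Eq. (2), $(\log n)^{-2}\le r\le2$ and $p=o(m)$. Passing to the Gaussian model changes the joint law of $\Xi$, the cue and all the fields by $o(1)$ in total variation.*

The proof is in Appendix A. The rest of this section takes place in the Gaussian model.

### 4.2 The Signal-to-Noise Ratio of an Arbitrary Rule

Let $q_1,\dots,q_K$ be the Gram–Schmidt orthonormalization of the probes $v_1,\dots,v_K$. If a probe is linearly dependent on earlier ones, a new direction is chosen by a fixed convention. Write $s\prec t$ if probe $s$ belongs to an earlier stage than probe $t$.

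We expose $G$ stage by stage. First expose $G^Tq_t$ for all $t$ in the stage. Let $b_1,b_2,\dots$ be the orthonormalization of $SG^Tq_1,SG^Tq_2,\dots$, which are almost surely independent vectors. Then expose $Gb_t$ for the same $t$. Together with $\Xi$ and the noise, this determines the fields of the stage.

At every moment, the restriction of $G$ to the orthogonal complements of the exposed $q$'s and $b$'s is conditionally standard Gaussian. After adding auxiliary Gaussian components, we thus obtain standard Gaussian vectors $\eta_t\in\mathbb R^{m'}$ and $z_t\in\mathbb R^n$, each independent of everything before it, such that

$$
G^Tq_t-\eta_t\in\operatorname{span}\{b_s:s\prec t\},\qquad Gb_t-z_t\in\operatorname{span}\{q_s:t\not\prec s\}. \tag{5}
$$

This remains true if the probes depend on $\Xi$ and on everything exposed in earlier stages.

Let $Q,B,H,Z$ be the matrices with columns $q_t,b_t,\eta_t,z_t$. For $s\prec t$, Eq. (5) gives $\langle b_s,G^Tq_t\rangle=\langle z_s,q_t\rangle$. Hence $G^TQ=H+BM$, where

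$$
M_{st}=\langle z_s,q_t\rangle-\langle b_s,\eta_t\rangle\quad(s\prec t),\qquad M_{st}=0\quad\text{otherwise}.
$$

Every entry of $M-Z^TQ$ is standard normal, so $\|M-Z^TQ\|\le K\log n$ w.h.p. The columns of $(\xi_0,Z)$ have Gram matrix $nI$, up to entries $O(\sqrt n\log n)$. Therefore, with $\varepsilon_n=n^{-1/3}$, w.h.p.

$$
\langle\xi_0,Qc\rangle^2+|Mc|^2\le(1+\varepsilon_n)\,n|c|^2\quad\text{for all }c. \tag{6}
$$

By the definition of $B$, we can write $BM=SG^TQN$ with $N_{st}=0$ unless $s\prec t$. In particular $N^k=0$. Iterating $G^TQ=H+SG^TQN$ and using $S^p=I$, we obtain the exact identities

$$
G^TQ=\sum_{s=0}^{p-1}S^sHN^sR,\qquad BM=\sum_{s=1}^{p}S^sHN^sR. \tag{7}
$$

Only terms with $s<k$ contribute, and within each sum the exponents are distinct modulo $p$. Since $\operatorname{tr}S^s=0$ for $s\not\equiv0$, the at most $kK$ vectors $S^s\eta_t$ in either sum have Gram matrix $m'I$, up to entries $O(\sqrt n\log n)$. This event does not involve $N$. On it, for all $c$,

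$$
|G^TQc|^2\ge(1-\varepsilon_n)m'\sum_{s=0}^{p-1}|N^sRc|^2,\qquad |Mc|^2\ge(1-\varepsilon_n)m'\sum_{s=1}^{p}|N^sRc|^2. \tag{8}
$$

Put $r'=(1-\delta)r$ and $a=\sqrt{r'/((1-\varepsilon_n)m')}\;Q^T\xi_0$. Since $r'n/m'\to1-\delta$, Eqs. (6) and (8) give Eq. (3) with $r'$ in place of $r$. Then Eqs. (4) and (8) give

$$
\langle\xi_0,v\rangle^2\le\gamma\,|G^Tv|^2\quad\text{for every }v\text{ in the span of the probes}. \tag{9}
$$

We record one more consequence for Appendix A. A probe $v_t=Qc$ has $|G^Tv_t|=O(n)$, so Eq. (8) gives $\sum_{s<p}|N^sRc|^2=O(n^2/m)$. The entries of $H$ are at most $\log n$ in size w.h.p. Hence Eq. (7) yields

$$
\max_t\|G^Tv_t\|_\infty\le n^{1/2+o(1)}\quad\text{w.h.p.} \tag{10}
$$

This holds uniformly in $\Xi$ and the cue, and needs no assumption on $\gamma$.

### 4.3 From the Ratio to Recall Errors

Put $\alpha_t=\langle\xi_0,v_t\rangle/n$ and $\beta_t=B^TSG^Tv_t/n$. By Eq. (5), the field is

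$$
u_t=(\alpha_t\xi_1+Z\beta_t+\sigma g_t)+Q\lambda_t+\frac1n\sum_{\mu=1}^{p-1}\langle\xi_\mu,v_t\rangle\,\xi_{\mu+1}, \tag{11}
$$

where $\beta_t$ and $\lambda_t$ involve only indices up to the current stage.

Call the numbers $\alpha_t$ and $\langle\xi_1,v_t\rangle/n$, together with the entries of $\beta_t$ and $\lambda_t$, the *coefficients*. There are $O(K^2)$ of them, and w.h.p. they are at most $n$ in size. Modify the experiment by rounding them to multiples of $n^{-3}$ before each field is returned. Each mean field moves by $n^{-5/2+o(1)}$, so the Gaussian noise lets us couple the two experiments to agree w.h.p. We work with the modified one, to which Section 4.2 also applies.

There are $\exp(n^{o(1)})$ possible arrays of rounded coefficients. Fix one, and mark its entries by bars. On the event that it occurs, the output is a fixed function of the cue, the patterns of $\Xi$ other than $\xi_1$, and the vectors

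$$
\bar\alpha_t\xi_1+Z\bar\beta_t+\sigma g_t,\qquad t=1,\dots,K .
$$

We estimate the errors of this fixed function without conditioning on the event. The displayed vectors observe the components of $\xi_1$ through independent Gaussian channels, with signal-to-noise ratio

$$
\bar\gamma=\max_{c\ne0}\frac{(\sum_t c_t\bar\alpha_t)^2}{|\sum_t c_t\bar\beta_t|^2+\sigma^2|c|^2}.
$$

Eq. (9) says that $(\sum c_t\alpha_t)^2\le\gamma|\sum c_t\beta_t|^2$, and the term $\sigma^2|c|^2$ absorbs the rounding. So only arrays with $\sqrt{\bar\gamma}\le\sqrt\gamma+1$ need be considered.

A component of the cue can be generated by replacing the true sign with an independent one, with probability $2d$. The best componentwise guess therefore errs with probability $\pi\ge2d\,\phi(\sqrt\gamma+1)$. Given the data, the components of $\xi_1$ are independent. Hence the number of errors of any guess stochastically dominates a binomial variable with parameters $n,\pi$. It is below $n\pi/2$ with probability at most

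$$
e^{-n\pi/8}\le\exp(-n^{\delta/2-o(1)}).
$$

Summing over the arrays and applying Lemma 1 proves the Fundamental Lemma. ∎

## 5 Proof of the Main Theorem

### 5.1 Upper Bounds on the Capacity

**Lemma 2** *Let $j=\lceil k/p\rceil$.*

1. *For fixed $p,k$ and $r\to0$, we have $\gamma_{p,k}(r)\le(1+O(\sqrt r))\,p^{1-j}r^{-j}$.*
2. *In all cases, $\gamma_{p,k}(r)\le(\sum_{i=1}^jr^{-i/2})^2$.*
3. *If $t>0$ and $z\ge1$ satisfy $(1+t)(1+z^p/t)\le r(z+\cdots+z^p)$, then $\gamma_{p,k}(r)\le(1+t)/r$ for every $k$.*

*Proof.* Assume Eq. (3), fix $c$, and put $\nu^2=r\sum_{s=0}^{p-1}|N^sRc|^2$. Note that $N^pR=R-I$, and so $(R-I)^j=0$.

For the first statement, applying Eq. (3) $i$ times gives

$$
\nu^2\ge r^i\sum_{s_1=0}^{p-1}\ \sum_{s_2,\dots,s_i=1}^{p}\langle a,N^{s_1+\cdots+s_i}R^ic\rangle^2 .
$$

Exactly $p^{i-1}$ terms have $s_1+\cdots+s_i=ep$ for an integer $e$, and then $e<i$. For such a term, $N^{ep}R^i=(R-I)^eR^{i-e}$ equals $R^i$ plus a combination of $R,\dots,R^{i-1}$. Taking the smallest of these terms, we find that $A_i=|\langle a,R^ic\rangle|$ satisfies

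$$
A_i\le\nu\,(p^{i-1}r^i)^{-1/2}+2^i\max_{1\le i'<i}A_{i'} .
$$

By induction, $A_i\le(1+O(\sqrt r))\,\nu\,(p^{i-1}r^i)^{-1/2}$. Finally, $(R-I)^j=0$ gives $|\langle a,c\rangle|\le A_j+2^j\max_{i<j}A_i$.

For the second statement, Eq. (3) gives $|a|\le1$ and $\|R-I\|\le r^{-1/2}$. Now use $R^{-1}=\sum_{i=0}^{j-1}(I-R)^i$ and $|Rc|\le\nu/\sqrt r$.

For the third, put $h_i=|N^iRc|^2$. Since $c=Rc-N^pRc$, we have $|N^ic|^2\le(1+t)h_i+(1+1/t)h_{i+p}$. Applying Eq. (3) to $N^ic$ shows that

$$
D_i:=(1+t)h_i+(1+1/t)h_{i+p}-r\sum_{s=1}^ph_{i+s}\ \ge\ \langle a,N^ic\rangle^2\ge0 .
$$

Thus $\langle a,c\rangle^2\le\sum_{i\ge0}z^{-i}D_i$, and the sum is finite because $N$ is nilpotent. For $i\ge p$, the coefficient of $h_i$ in this sum is nonpositive by hypothesis. For $i<p$ it is at most $1+t$. Hence $\langle a,c\rangle^2\le(1+t)\nu^2/r$. ∎

All the negative statements of the Main Theorem now follow from the Fundamental Lemma, with $\delta$ sufficiently small.

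- For (a), use statement 1.
- For the number of stages in (b), use statement 2.
- For $r>r_p$, note that $\psi_p(1/\rho)=\psi_p(\rho)/\rho^2$. Hence some $\rho\in(0,1]$ has $\psi_p(\rho)<(1-\delta)r$. This gives the hypothesis of statement 3 with $z=\rho^{-2}$ and $t=\rho^{-p}$, so $\gamma$ is bounded independently of $k$.
- For (c), we have $rp\to\infty$. Statement 3 applies with $z=1$ and any small constant $t$.

### 5.2 Attaining the Capacity with a Fixed Number of Stages

Let $l=1-2d$ and $y=y_0$. Let $\kappa_\eta$ denote componentwise truncation to $[-\eta,\eta]$, and put $\kappa=\kappa_1$. Starting from $v_1=y$, let $u_t$ be the field of $v_t$, and set

$$
f_1=\kappa\big(u_1-l\,\kappa(2u_1/l)\big),\qquad f_t=\kappa(u_t)\ \ (t\ge2),\qquad v_{t+1}=f_t-\frac{\langle y,f_t\rangle}{n}\,y .
$$

Only the first map is non-monotonic. It is a continuous, bounded version of the function $u-l\,\mathrm{sgn}(u)$, which is of the type used in [20].

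Let $U_i$ be the monic polynomials orthonormal for the semicircle law on $[-2,2]$, and put

$$
P(x)=\sum_tP_tx^t=\frac{U_{j-1}\big((1-x^p)/\sqrt{pr}\big)}{U_{j-1}(1/\sqrt{pr})}.
$$

Its degree is $(j-1)p<k$. Also $P_0=1$, and the coefficients stay bounded as $r\to0$. The rule outputs $\mathrm{sgn}\sum_tP_{t-1}u_t$.

Put $\theta_t=SX^Tv_t/n$ and $\theta=\sum_tP_{t-1}\theta_t$, so that the final field is $X\theta$ plus noise. We first show that w.h.p.

$$
|\theta-le_1|^2=(1+o(1))\,p^{j-1}r^j. \tag{12}
$$

For $j=1$ and any $p$, this is the law of large numbers in the original model. That case is the one needed for (c). For $j\ge2$ we pass to the Gaussian model by Lemma 1.

Put $c=G^Ty/n$, $G_\perp=G-yc^T$ and $\Gamma=G_\perp^TG_\perp/n$. Then $c$ is $N(0,I/n)$ and is independent of $\Gamma$. Define $\bar\theta_t=(S\Gamma)^{t-1}Sc$, so that

$$
G\bar\theta_t=\langle c,\bar\theta_t\rangle y+G_\perp\bar\theta_t .
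$$

The coefficient of $y$ is $O(r)$. The second vector has norm $O(\sqrt{rn})$, and by rotation invariance its direction is uniform in $y^\perp$. Its overlaps with the patterns of $\Xi$ are therefore negligible. A moment bound of order $4j+2$ shows that the components of $G\bar\theta_t$ exceeding $l/2$ in size have total norm $O(r^j\sqrt n)$ w.h.p.

Write $\approx$ for equality up to $O(r^j)$ in $\mathbb R^m$ and up to $O(r^j\sqrt n)$ in $\mathbb R^n$. All the maps of the rule are Lipschitz, so induction on $t$ gives

$$
\theta_1\approx le_1+\bar\theta_1,\qquad f_t\approx G\bar\theta_t,\qquad v_{t+1}\approx G_\perp\bar\theta_t,\qquad\theta_{t+1}\approx\bar\theta_{t+1}.
$$

Hence $\theta-le_1\approx P(S\Gamma)Sc$.

With $E=\Gamma-I$ we have, in operator norm,

$$
(S\Gamma)^p=I+\sum_{s=1}^pS^sES^{-s}+O(r).
$$

The sum is $p$ times the block diagonal part of $E$ with respect to the eigenspaces of $S$. Each diagonal block of $\Gamma$ is a real or complex Wishart matrix of size $m'/p$. By the semicircle law for such matrices [2], $(I-(S\Gamma)^p)/\sqrt{pr}$ is within $O(\sqrt r)$ of a bounded Hermitian matrix whose spectral law tends to the semicircle on $[-2,2]$. Consequently

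$$
\|P(S\Gamma)\|_F^2=(1+o(1))\,m(pr)^{j-1},\qquad\|P(S\Gamma)\|^2=O(r^{j-1}).
$$

Concentration of the quadratic form in $c$ gives Eq. (12).

To pass to individual neurons, let $\theta_t^{(i)}$ and $\theta^{(i)}$ be computed with neuron $i$ deleted. They are independent of $x_i$. The probes are bounded by 2, the maps are Lipschitz, and $|x_i|=O(\sqrt m)$. Therefore

$$
|\theta_{t+1}-\theta^{(i)}_{t+1}|\le C|\theta_t-\theta_t^{(i)}|+C\sqrt m/n .
$$

It follows that $|\theta-\theta^{(i)}|=O(\sqrt m/n)$ and $\langle x_i,\theta-\theta^{(i)}\rangle=O(r)$, w.h.p. for all $i$. The final field of neuron $i$ is thus

$$
l\,(\xi_1)_i+\langle x_i,\theta^{(i)}-le_1\rangle+o(1).
$$

By Eq. (12) and the sub-Gaussian tail bound, the probability that some neuron is wrong is at most

$$
o(1)+2n\exp\left(-\frac{(1-o(1))\,l^2}{2p^{j-1}r^j}\right).
$$

For $m=(1-\varepsilon)m_c$ this tends to zero whenever $l^2>(1-\varepsilon)^j$. This completes (a) and (c).

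### 5.3 Attaining the Linear Capacity

We use two facts. The first is a theorem of [15]. For each $r_0<1$ there is $c>0$ such that, if $m\le r_0n$, then w.h.p.

$$
\|X\theta\|_1\ge c\,n|\theta|\quad\text{for all }\theta. \tag{13}
$$

In particular, $X$ has a bounded condition number. The second is proved in Appendix B.

**Lemma 3** *Fix $p$, $r_0<r_p$ and $\varepsilon_0>0$. There is a real polynomial $F$ with $F(0)=0$ such that, if $m\le r_0n$, then $\|F(W)-\Pi\|\le\varepsilon_0$ w.h.p. Here $\Pi$ is the orthogonal projection on the range of $X$.*

Let $r<r_p$. Divide the neurons into a large constant number of nearly equal groups, and treat the groups one after another. While a group $J$ is treated, its neurons are silent: all probes vanish on $J$.

Let $\tilde X$ consist of the $\tilde n$ remaining rows, and put $\tilde W=\tilde XS\tilde X^T/\tilde n$. The groups are chosen so small that $m/\tilde n\le r_0<r_p$. By Eq. (13), there is a constant $c_0\in(0,1]$ with $\|x\|_1\ge c_0\sqrt{\tilde n}\,|x|$ on the range of $\tilde X$. Apply Lemma 3 to $\tilde X$, with $\varepsilon_0=c_0/8$.

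Let $\xi$ be the restriction of $\xi_1$ to the active neurons. Let $y$ be any vector agreeing with $\xi$ outside at most $c_0^2\tilde n/16$ places. For small $d$ we can take the restriction of $y_1$. Starting from $h_0=0$, iterate

$$
h_{t+1}=h_t+F(\tilde W)\,\kappa_{\eta_t}(y-h_t),\qquad \eta_t=\frac{c_0\tau_t}{2},\qquad\tau_t=\Big(1-\frac{c_0^2}{16}\Big)^t. \tag{14}
$$

This is an iterative form of $\ell_1$ decoding [7]. Each iteration takes a bounded number of stages.

Ignore the noise for the moment. We claim that $\Delta=h_t-\xi$ satisfies $|\Delta|\le\tau_t\sqrt{\tilde n}$. This is true for $t=0$. Let $s=\kappa_{\eta_t}(y-h_t)$. Where $y$ is correct, $|\Delta_i+s_i|=(|\Delta_i|-\eta_t)_+$, and elsewhere it is at most $|\Delta_i|+\eta_t$. Since $\Delta$ lies in the range of $\tilde X$,

$$
\begin{aligned}
|\Delta+s|^2&\le|\Delta|^2-2\eta_t\|\Delta\|_1+c_0\eta_t\sqrt{\tilde n}\,|\Delta|+\eta_t^2\tilde n\\
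&\le|\Delta|^2-c_0\eta_t\sqrt{\tilde n}\,|\Delta|+\eta_t^2\tilde n\ \le\ (1-c_0^2/4)\,\tau_t^2\tilde n .
\end{aligned}
$$

The last step uses convexity in $|\Delta|$. The new error is $\Pi(\Delta+s)+(F(\tilde W)-\Pi)s$. Its norm is at most $(1-c_0^2/8+c_0^2/16)\tau_t\sqrt{\tilde n}$, which proves the claim.

We have $h_t=\tilde X\theta$ with $\theta=S\tilde X^Tv/\tilde n$, where $v$ is a combination of the probes with bounded coefficients. After $k=O(\log\log n)$ stages, $|\theta-e_1|\le1/\log n$.

We now restore the noise. Each probe is a componentwise function of the cue and the earlier fields, with a bounded Lipschitz constant in each argument. Perturbations therefore grow by at most $C^k=(\log n)^{O(1)}$. By Eq. (2), the noisy run has $|\theta-e_1|\le2/\log n$ w.h.p.

At a silent neuron $i\in J$, the same combination of fields is $\langle x_i,\theta\rangle+o(1)$, and $\theta$ is independent of $x_i$. By Hoeffding's inequality, its sign is $(\xi_1)_i$ for all $i\in J$ w.h.p.

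It remains to check the size of the probes. For an active neuron $i$, let $W'$ and $v'_t$ be the matrix and probes obtained when row $i$ of $\tilde X$ is set to zero. Then $|v_t'|\le C^k\sqrt n$ and $|(v'_t)_i|\le C^k$, and the other components of $v_t'$ are independent of $x_i$. Hoeffding's inequality gives $|(\tilde W-W')v_t'|\le C^k\log n$, w.h.p. for all $i$ and $t$. By the perturbation bound, $|v_t-v'_t|$ and hence $|(v_t)_i|$ are $(\log n)^{O(1)}$. Such probes are allowed by Eq. (2).

To use only $y_0$, take $y=\kappa(2\tilde Wy_0)$. Since $|\tilde Wy_0-\xi|^2=O((d+r)n)$, this vector agrees with $\xi$ outside $O((d+r)n)$ places. When $m/\tilde n\le1/2$, the constant $c_0$ is absolute. So this choice works when $d$ and $r$ are below an absolute constant, and in particular for all $r<r_p$ when $p\ge p_0$. The Main Theorem and the Corollary are proved. ∎

For the Proposition, observe that $\tilde W\tilde W^T$ is symmetric and has the same range as $\tilde X$. For any period and $m/\tilde n\le r_0<1$, Eq. (13) places its nonzero eigenvalues in a fixed compact subinterval of $(0,\infty)$. A fixed polynomial in $\tilde W\tilde W^T$ without constant term therefore approximates $\Pi$. Using it in place of $F(\tilde W)$, the proof above applies unchanged. ∎

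## 6 Summary and Discussion

We have determined the absolute capacity of a correlation memory, optimized over all multi-stage rules satisfying Eq. (2), in three regimes of the period and the number of stages. For equilibria, every additional stage raises the order of the capacity. For cycles, each such gain costs a full turn around the cycle. For $\log n\ll p\ll n/\log n$ there is no gain at all.

Yanai & Amari explained their improvement as an approximation of the orthogonal projection by a polynomial in $W$. The same idea suggests a picture for $r_p$. At small load, the nonzero eigenvalues of $W$ form $p$ islands around the roots of unity. Appendix B shows that for $r<r_p$ a ray passes between the islands, from the origin to infinity. This passage is what allows a polynomial to approximate the projection. It is natural to regard $r_p$ as the load at which the islands join into a ring, although we neither prove nor use this. The Fundamental Lemma shows that above $r_p$ nonlinear processing cannot replace the missing polynomial.

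The following problems are not settled here.

- The capacity with many stages from $y_0$ alone, for $2\le p<p_0$. We have shown only that it is linear in $n$ and at most $r_pn$.
- The crossover $p\asymp\log n$, and periods comparable to $m$, including a single long cycle.
- Upper bounds for noiseless fields with probes of bounded precision.

## Appendix

## A Replacement of the Crosstalk Patterns by Gaussian Ones

We prove Lemma 1, with $\Xi$ and the cue fixed.

Add a test to the experiment. Before a probe $v$ is answered, record $G^Tv/\sqrt n+g'$, with fresh standard Gaussian noise $g'$, and stop if some component exceeds $\ell$ in size. By Eq. (10), we can choose $\log n\le\ell\le n^{o(1)}$ so that stopping has probability $o(1)$ in the Gaussian model. It suffices to compare the two tested experiments, because stopping is then rare in both.

A tested experiment consists of at most $2K$ observations $\Phi_t(G)+g_t$. Here $\Phi_t(G)$ is $G^Tv/\sqrt n$ or $Wv/\sigma$, and $v$ depends on earlier observations. Let $\mathbb P_G$ be its law for fixed $G$. Let $G^{e,x}$ be $G$ with entry $e$ replaced by $x$, and let $\nu$ be the uniform law on $\pm1$ minus the standard normal law.

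Take each entry of $G$, independently, to be a sign with probability $s$ and Gaussian otherwise. The derivative of $E\,\mathbb P_G$ in $s$ is the expectation of the signed measure

$$
\sum_e\int\mathbb P_{G^{e,x}}\,\nu(dx). \tag{A.1}
$$

We show that its expected total variation is $o(1)$, uniformly in $s$.

There are $O(n^2)$ terms, so events of probability $O(n^{-3})$ can be discarded. We may thus assume $\|G\|=O(\sqrt n)$ and $\max_e|G_e|\le\ell$, and restrict $\nu$ to $|x|\le\ell$. The moments of $\nu$ of orders $0,1,2,3$ are then smaller than every power of $1/n$.

Under each $\mathbb P_{G^{e,x}}$, a probe with $\|G^Tv\|_\infty>3\ell\sqrt n$ passes the test with probability smaller than every power of $1/n$. So we may also stop before answering such a probe. For fixed $G$, this stopping rule depends only on the observations.

With $\zeta=x-G_e$, write

$$
\Delta_t=\Phi_t(G^{e,x})-\Phi_t(G)=\zeta A_{t,e}+\zeta^2B_{t,e}.
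$$

For a field, the derivative in a direction $E$ is $(ESG^Tv+GSE^Tv)/(n\sigma)$. For $e=(i,\mu)$, the vector $B_{t,e}$ has the single component $S_{\mu\mu}v_i/(n\sigma)$, in place $i$. For a test, the derivative is $E^Tv/\sqrt n$ and $B_{t,e}=0$. In both cases,

$$
|A_{t,e}|\le n^{-1/2+o(1)},\qquad|B_{t,e}|\le n^{-1+o(1)}, \tag{A.2}
$$

$$
\Big|\sum_ec_eA_{t,e}\Big|^2\le n^{o(1)}\sum_ec_e^2,\qquad\Big|\sum_ec_eB_{t,e}\Big|^2\le n^{-1+o(1)}\sum_ec_e^2 . \tag{A.3}
$$

The likelihood ratio of $\mathbb P_{G^{e,x}}$ to $\mathbb P_G$ up to time $t$ is

$$
L_t^{e,x}=\exp\sum_{t'\le t}\Big(\langle g_{t'},\Delta_{t'}\rangle-\tfrac12|\Delta_{t'}|^2\Big).
$$

The density of Eq. (A.1) is therefore the final value of the $\mathbb P_G$-martingale $\Lambda_t=\sum_e\int L_t^{e,x}\,\nu(dx)$, whose initial value is negligible. The Gaussian Poincaré inequality in $g_t$ gives

$$
E(\Lambda_t-\Lambda_{t-1})^2\le E\Big|\sum_e(c_eA_{t,e}+c'_eB_{t,e})\Big|^2,
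$$

where $c_e=\int\zeta L_t^{e,x}\,d\nu$ and $c_e'=\int\zeta^2L_t^{e,x}\,d\nu$.

By Eq. (A.2), $\log L_t^{e,x}$ is a quartic in $\zeta$ whose coefficient of $\zeta^i$ has size $n^{-i/2+o(1)}$ in every fixed $L^q$. Also, $L_t^{e,x}$ has bounded moments, since $\sum|\Delta_{t'}|^2=o(1)$. Hence for $i\le3$ its $i$th derivative in $\zeta$ has $L^2$ norm at most $n^{-i/2+o(1)}$, uniformly for $|\zeta|\le2\ell$.

Taylor's formula and the smallness of the moments of $\nu$ now give

$$
Ec_e^2\le n^{-3+o(1)},\qquad Ec_e'^{\,2}\le n^{-2+o(1)}.
$$

By Eq. (A.3), $E\Lambda_{2K}^2\le n^{-1+o(1)}$. This proves Lemma 1. ∎

## B Polynomial Approximation of the Orthogonal Projection

We use the following special case of the spectral inclusion theorems of [3] and [5]. Let $A_0$ and $A_e$ be Hermitian matrices of size $O(n)$. Suppose that the $A_e$ have disjoint supports and Frobenius norms $O(n^{-1/2})$, and that $\|\sum_eA_e^2\|=O(1)$. Let $X_e$ be independent uniform signs. Then w.h.p. the spectrum of $A_0+\sum_eX_eA_e$ lies within $o(1)$ of the spectrum of

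$$
A_0\otimes1+\sum_eA_e\otimes(\ell_e+\ell_e^*).
$$

Here $\ell_e$ are the creation operators on the full Fock space, which satisfy $\ell_e^*\ell_{e'}=\delta_{ee'}$.

Put $T=SX^TX/n$. We first bound $(T-z)^{-1}$ on the ray $z\in e^{i\pi/p}[0,\infty)$. By the Schur complement formula, it suffices to bound the inverse of

$$
\mathcal L=\begin{pmatrix}I&X/\sqrt n\\X^T/\sqrt n&zS^{-1}\end{pmatrix}.
$$

Its Fock space counterpart is $\mathcal L_0=\operatorname{diag}(I,zS^{-1})+\mathcal A+\mathcal A^*$, where

$$
\mathcal A=\begin{pmatrix}0&V\\V'&0\end{pmatrix},\qquad V_{i\mu}=V'_{\mu i}=\ell_{i\mu}/\sqrt n .
$$

We have $V^*V=I$, and $V'^*DV'=(\operatorname{tr}D/n)I$ for every scalar $m\times m$ matrix $D$.

We factorize $\mathcal L_0$ in the manner of [14]. For $\rho\ge0$ put $\omega=\rho e^{i\pi/p}$ and

$$
g=1-\frac r{1+\rho^p},\qquad z=g\omega,\qquad D=(zS^{-1}-gI)^{-1}=-\frac{\sum_{s=0}^{p-1}\omega^sS^{-s}}{g\,(1+\rho^p)} .
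$$

As $\rho$ varies, $z$ covers the ray. Direct calculation gives

$$
\|D\|\le\frac p{1-r},\qquad\frac1g+\frac{\operatorname{tr}D}n=1,\qquad g^2\,\frac{\operatorname{tr}D^*D}{n}=\frac r{\psi_p(\rho)}\le\frac{r_0}{r_p}<1 .
$$

With $\mathcal G=\operatorname{diag}(gI,D)$, the middle identity yields

$$
\mathcal L_0=(I+\mathcal A^*\mathcal G)\,\mathcal G^{-1}(I+\mathcal G\mathcal A).
$$

The last relation says that $\|gVDV'\|^2\le r_0/r_p$. Hence $I+\mathcal G\mathcal A$ has a uniformly bounded inverse. So does the first factor, by taking its adjoint and replacing $D$ with $D^*$. Thus $\mathcal L_0^{-1}$ is uniformly bounded.

Apply the quoted theorem to the Hermitian dilation of $\mathcal L$. We obtain a constant $C$ such that, for each fixed $z$ on the ray, w.h.p. $\|T\|\le C$ and $\|(T-z)^{-1}\|\le C$.

Choose finitely many points on the ray, from $|z|=2C$ down to $0$, with gaps at most $1/(2C)$. At the first point, the Neumann series approximates the resolvent by polynomials in $T$. The expansion

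$$
(T-z')^{-1}=\sum_{i\ge0}(z'-z)^i(T-z)^{-i-1}
$$

carries this property from each point to the next. Hence $T^{-1}$ is approximated to any fixed accuracy by $q(T)$, where the polynomial $q$ depends only on $p$, $C$ and the accuracy. Since $T$ is real, we may take $q$ real.

Put $F(x)=xq(x)$. Then $F(W)X=XF(T)$, and $F(W)$ vanishes on the orthogonal complement of the range of $X$. So $\|F(W)-\Pi\|$ is at most $\|F(T)-I\|$ times the condition number of $X$. The latter is bounded by Eq. (13), and Lemma 3 follows. ∎
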